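\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Almost Optimal Worst-Case Convergence Time for Finite-State Quantized Consensus on Static Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantized consensus by asynchronous gossip on an arbitrary connected, undirected, static graph with $N$ nodes. Each node starts with an integer from a fixed range, and all nodes must arrive at the rounded average. With constant memory per node, the best known general bound is $O(N^3\log N)$ clock ticks. For every $\varepsilon>0$ we construct a randomized protocol with a constant number of states that converges in $O(N^{2+\varepsilon})$ expected ticks on every such graph. The nodes are anonymous, cannot tell their neighbors apart, and know neither $N$ nor their degrees. The exponent $2$ is optimal in the worst case. The same bound holds for exact majority and for every semilinear function of the inputs. It concerns the time of the last incorrect output. The protocol does not conserve the sum of the outputs, and protocols with bounded outputs that do so need $\Omega(N^3)$ ticks. The main tool is a system of random walks whose density decays with nearly the same exponent on all graphs, which allows finite automata to measure time.
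\end{abstract}

\section{Introduction}
\label{sec:intro}

In quantized consensus, the nodes of a network must agree on the average of their integer observations, up to rounding, while storing and sending only a few bits. The problem was formulated by Kashyap, Ba\c{s}ar and Srikant \cite{Kashyap} and is closely related to binary voting \cite{Benezit,Draief}. Their gossip algorithm asks very little of the nodes: no identifiers, no common clock and no knowledge of the network.

These features have come at a cost in speed. Values travel as random walks, and progress is made only when two suitable values meet. Zhu and Mart\'{\i}nez \cite{Zhu} bounded the expected convergence time by $O(N^5)$ clock ticks. Shang, Cuff, Hui and Kulkarni \cite{Shang} improved this to $O(N^3\log N)$, which is $O(N^2\log N)$ units of time when each node ticks once per unit. Two walks on a path need time of order $N^2$ to meet, so this mechanism cannot do much better. Ba\c{s}ar, Etesami and Olshevsky \cite{BEO} obtained time $O(N^2\log^2N)$ on time-varying graphs, and asked for a quantized protocol that converges in linear time on every fixed graph. The deterministic protocol of \cite{HOT} also has a quadratic bound. Linear time is known for approximate averaging in synchronous rounds, either with real-valued states and an estimate of $N$ \cite{Olshevsky}, or with a positive probability of error \cite{CBLM}.

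Finite-state gossip algorithms are also studied under the name of population protocols \cite{AADFP}. On the complete graph, Kosowski and Uzna\'nski \cite{KU} compute every semilinear predicate with constantly many states in expected time $O(N^\varepsilon)$. On general graphs, where a uniformly random edge is usually activated at each step, the known fast protocols use a number of states that grows with $N$ \cite{AGR,ARV,RSSV}. Their clocks must also be tuned to the graph, as pointed out in \cite{Counting}. On trees of bounded degree, Rybicki, Solnerzik and Vacus \cite{RSV} solve majority with constantly many states in $O(N^2\log N)$ steps, by pushing tokens toward a root. To our knowledge, no finite-state protocol was known to converge in $o(N^3)$ ticks on all graphs.

In this paper we answer the question of \cite{BEO} up to a factor $N^\varepsilon$, for inputs in a fixed range, using constant memory per node. We also move tokens toward a root. The difficulty is that a node of large degree cannot remember a parent, nor tell when it has heard from all its neighbors. Moreover, no node knows how long to wait for the rest of the network. Our starting point is the estimate behind \cite{Shang}: the degrees along a shortest path sum to at most $3N$, and this sum bounds an effective resistance. A local form of the estimate shows that random walks spread out at a polynomial rate on every graph, and from this we build timers. The same local form shows that a reset wave dies out in almost linear time.

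Our contributions are the following.
\begin{itemize}
\item For inputs from a fixed finite set, a randomized finite-state protocol computes the rounded average, or any given semilinear function, with expected convergence time $O(N^{1+\varepsilon})$ on every connected static graph. This is $O(N^{2+\varepsilon})$ ticks, and $\Omega(N^2)$ are necessary on a path. The protocol gives up conservation of the sum of the outputs, as any protocol with bounded outputs must in order to beat $N^3$.
\item We construct timers, a global reset and a routing structure that use constantly many states and no parameter of the graph. Together they let the network run a sequential program, correctly with probability $1-N^{-\Omega(1)}$.
\end{itemize}

Several ingredients are adapted from earlier work. Programs driven by a phase clock, clocks driven by a slowly decaying population, and a slow exact backup appear for complete graphs in \cite{AAE,KU}. Our particles are threshold coalescing walks, studied on lattices in \cite{Stephenson}. The reset wave is an excitable medium in the spirit of \cite{GH}. The routing structure uses randomly shifted distances \cite{LS,MPX} and a weighted form of Awerbuch's $\alpha$-synchronizer \cite{Awerbuch}.

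Section~\ref{sec:problem} gives the model and the protocol. Section~\ref{sec:main} proves the upper bound and two elementary lower bounds. Section~\ref{sec:conclusions} concludes.

\section{Problem Statement}
\label{sec:problem}

Let $\mathcal{G}=(\V,\mathcal{E})$ be a connected simple undirected graph with $N\ge2$ nodes, and let $d_v$ be the degree of $v$. We use the time model of \cite{Boyd,Shang}. The nodes have independent Poisson clocks of rate $1$. When the clock of $u$ ticks, $u$ \emph{calls} a uniformly random neighbor. The edge $\{u,v\}$ is therefore activated at rate
\begin{equation}
w_{uv}=\frac1{d_u}+\frac1{d_v}.
\end{equation}

\subsection{Finite-State Quantized Consensus}

Node $v$ has an input $x_v$ from a fixed finite set $\Sigma$. Let $n_\sigma$ be the number of nodes with input $\sigma$.

\begin{mydef}[Finite-State Protocol]
A finite-state protocol consists of a finite set of states, a map from inputs to initial states, a map from states to outputs, and a transition table. Given the states of a caller and its partner, the table specifies a probability distribution for their two new states. None of these depends on $\mathcal G$ or $N$.
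\end{mydef}

\begin{mydef}[Convergence Time]
Let $f$ be a function of the counts $(n_\sigma)$. The convergence time $\tau$ is the supremum of the times at which some node has an output different from $f$, and is $0$ if there are none.
\end{mydef}

\begin{mydef}[Semilinear Function]
The function $f$ is semilinear if its value is determined by finitely many conditions of the forms
\begin{equation}\label{eq:tests}
\sum_\sigma\beta_\sigma n_\sigma\ge\beta,\qquad
\sum_\sigma\beta_\sigma n_\sigma\equiv\beta \pmod \nu,
\end{equation}
with fixed integers $\beta_\sigma$, $\beta$ and $\nu\ge2$.
\end{mydef}

For $\Sigma=\{0,\dots,Q\}$, the rounded average $q=\lfloor\sum_vx_v/N\rfloor$ is semilinear, since it is the number of $k\in\{1,\dots,Q\}$ with $\sum_\sigma(\sigma-k)n_\sigma\ge0$. Quantized consensus in the sense of \cite{Shang} asks that all values lie in $\{q,q+1\}$, so it is enough to compute $q$. Even on complete graphs, finite-state protocols can compute only semilinear predicates with probability one \cite{AAER}.

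\emph{Remark 1:} We work in continuous time. If $Z(t)$ is the number of ticks up to time $t$, then $2^{Z(t)-2Nt}$ and $2^{Nt/2-Z(t)}$ are supermartingales. Hence the suprema of both exponents have mean at most $2$, and
\begin{equation}\label{eq:ticks}
\tfrac12N\,\E\tau-2\le\E Z(\tau)\le2N\,\E\tau+2 .
\end{equation}

\emph{Remark 2:} As in \cite{KU}, convergence differs from \emph{stabilization}, which means reaching a configuration from which no sequence of calls could change an output. Our almost linear bound is for convergence only.

\subsection{The Protocol}
\label{sub:protocol}

Fix $f$ and $\varepsilon>0$. Choose an integer $h\ge\max\{200,13/\varepsilon\}$ and put $K=2400(h+12)$.

The caller assigns each call at random to one of finitely many \emph{threads}. The threads then have independent Poisson schedules. We change the unit of time by a constant factor, so that the clocks have rate $1$ in every thread.

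We describe one \emph{copy} of the protocol. The full protocol runs a constant number of independent copies, and each node outputs the most frequent of their outputs. A copy has a main thread, a backup thread, and one thread for each field and each detector defined below. Every node stores its input permanently.

\emph{1) Fields.} A field places $\eta(v)\in\{0,\dots,K\}$ particles at each node, initially $K$. In a call of its thread, a fair coin orders the two nodes as $(u,v)$. With probability $\eta(u)/K$, one particle moves from $u$ to $v$. It is discarded if $v$ already holds $K$ particles.

\emph{2) Detectors.} A detector of \emph{exponent} $\alpha$ has $\alpha K$ fields of its own. A tick of $v$ in the detector's thread is an \emph{inspection} of $v$. The detector \emph{clicks} at $v$ if an inspection finds all its fields nonempty at $v$. Different detectors are independent.

\emph{3) Timers.} For $1\le i\le h+10$, timer $i$ consists of $8K+1$ detectors of exponent
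\[
\alpha_i=\frac{i+1/8}{h+12}.
\]
It \emph{signals} at $v$ as soon as $4K+1$ of these detectors have clicked at $v$ since its previous signal there. A \emph{timeout of level $i$} expires at the second signal of timer $i$ after the timeout is started.

\emph{4) Triggers.} There are three more detectors, called \emph{retire}, \emph{start} and \emph{release}. Their exponents are respectively
\[
\frac32,\qquad \alpha_*=1+\frac{h-1/8}{h+12}\in(1.9,2),\qquad 3.
\]
A node is \emph{live} until the retire detector first clicks there. A \emph{trigger} is a click of the start detector at a live node. The exponent $\alpha_*$ is chosen so that the last trigger occurs at a time slightly larger than $N$.

\emph{5) Reset wave.} Each node is \emph{firing}, \emph{resting}, \emph{ready} or \emph{armed}, and is initially armed. In a call of the main thread, a firing node makes a ready or armed partner fire, and a resting node makes a firing partner rest, whichever of the two is the caller. A node that becomes firing, resting or ready starts a timeout of level $h+1$, $h+3$ or $h+5$ respectively, which replaces its previous one. On expiry it moves to the next of the four states. A trigger at an armed node makes it fire.

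\emph{6) Rounds.} A node that passes from firing to resting restarts the program of Section~\ref{sub:program} in round $0$. The program uses the main-thread calls between nodes that are not firing. Round numbers are stored modulo $3$. On entering any round except the program's last, a node starts a separate timeout of level $h+10$. It enters the next round when this timeout expires, or when it is in a call with a node that is one round ahead. In the second case it advances before the program's rule is applied to the call.

\emph{7) Backup.} For each condition in (\ref{eq:tests}), the backup thread runs a version of the protocol of \cite{AADFP}. Node $v$ starts with a token that is a \emph{leader} and has value $\beta_{x_v}$. In every call the two tokens exchange places. If at least one is a leader, exactly one of the leaders keeps that role, and the values are updated as follows. For a congruence, the leader takes their sum modulo $\nu$ and the other token takes $0$. For an inequality, fix an integer $R$ larger than $|\beta|$ and all $|\beta_\sigma|$. The leader takes the point of $[-R,R]$ nearest to the sum, and the other token takes the rest. Both tokens then record whether the leader's value satisfies the condition. The records at a node determine its backup answer.

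\emph{8) Output.} A node enters \emph{fast mode} when it restarts the program, and leaves it when the release detector clicks there. In fast mode it outputs the program's answer, or a default value if there is none yet. Otherwise it outputs the backup answer.

\subsection{The Program}
\label{sub:program}

Every node holds a replica of a finite control. In one round the nodes can learn the OR of bits held throughout the network, by spreading a rumor, and the control branches only on such values. The program has four steps.

\emph{Step 1 (root).} Every node starts as a candidate and holds a flag. In each round the candidates toss fair coins. If some candidate has heads, those with tails withdraw. Also, each flag is dropped with probability $1/16$. The step ends when no flag remains. A remaining candidate is called a \emph{root}.

\emph{Step 2 (scales).} Let $\mathcal A_0=\V$ and let every node start with $k_v=0$. In the $i$th round of this step, each node of $\mathcal A_{i-1}$ joins $\mathcal A_i$ with probability $1/2$, and adds $1$ to $k_v$ if it does. Whenever two nodes in a call have values of $k$ that differ by $2$, the smaller value is increased by $1$. These rounds stop when $\mathcal A_i$ is empty. The \emph{scale} of $v$ is then $m_v=2^{k_v}$.

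The rounds of this step are grouped into \emph{epochs} $1,2,\dots$, which the control counts up to $h+4$. An epoch starts with a flag at every node. Each flag survives a round with probability $2^{-h}$, and the epoch ends with the round in which the last flag disappears. Let $g_v=\max\{i:v\in\mathcal A_i\}$. Node $v$ records the epoch of round $g_v$, taken to be $1$ if $g_v=0$. In one further round it finds the largest record $e_v$ among itself and its neighbors. A \emph{sweep} of $v$ is the period between two consecutive signals of timer $e_v+4$ at $v$.

\emph{Step 3 (heights).} This step takes one round. Every node starts at height $z_v=0$, and a root stays there. Any other node $v$ adds $m_v$ to $z_v$ at the end of each complete sweep in which it has called no neighbor of smaller height.

\emph{Step 4 (digits).} The following is done for all $\sigma\in\Sigma$ in parallel. Node $v$ holds $y_v\in\{0,1,2\}$, initially $1$ if $x_v=\sigma$ and $0$ otherwise. For one round, whenever two nodes of different heights are in a call and the higher one holds $1$, they act as follows:
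\begin{enumerate}
\item if the lower node holds $0$ or $2$, they exchange values;
\item if it holds $1$, the two values become $0$ and $2$.
\end{enumerate}
In the next round the root announces the parity of its value, and every $y_v$ is replaced by $\lfloor y_v/2\rfloor$. These two rounds are repeated until all values vanish. The control evaluates $f$ from the announced bits, as explained in Lemma~\ref{lem:digits}, and enters the last round.

Of the numbers $k_v$, $m_v$ and $z_v$, a node stores only $k_v$ and $z_v/m_v$ modulo $5$. In a call, each of the differences
\begin{equation}\label{eq:diff}
k_u-k_v,\qquad (z_u-z_v)/\min\{m_u,m_v\}
\end{equation}
is computed modulo $5$ and read as an element of $\{-2,\dots,2\}$. So the number of states is finite. The program never influences the detectors, the wave or the backup, and its behavior in inconsistent situations may be defined arbitrarily.

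\section{Convergence Time Analysis}
\label{sec:main}

We prove the following theorem.

\begin{thm}\label{thm:main}
Let $f$ be a semilinear function of inputs from a fixed finite set, and let $\varepsilon>0$. There are a finite-state protocol and a constant $C$ such that
\[
\E\tau\le CN^{1+\varepsilon}
\]
for every connected graph with $N\ge2$ nodes and every input.
\end{thm}

Section~\ref{sub:time} shows that the timers have the intended lengths during a window of time just beyond $N$, and that the last trigger falls in this window. Section~\ref{sub:reset} shows that the whole network then restarts, whatever happened earlier. Section~\ref{sub:route} analyzes the program, and Section~\ref{sub:upper} deals with the runs in which something fails.

\subsection{Notation and Basic Estimates}

Positive constants $c,C$ depend only on $f$ and $h$, and may change from line to line. Unless stated otherwise, $N$ is larger than such a constant. An event is \emph{likely} if its probability is at least $1-N^{-c}$. Put
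\begin{gather*}
\Lambda=N^{1/h},\qquad T=N\Lambda^{12},\qquad H=T\Lambda^{1/2},\\
L=\ln^2N,\qquad B=3NL,\qquad \gamma=12/K.
\end{gather*}
Then $H\le N^{1+\varepsilon}$, $3H\le N^2$, and
\begin{equation}\label{eq:param}
T^{\alpha_i}=\Lambda^{i+1/8},\quad NT^{1-\alpha_*}=\Lambda^{1/8},\quad H^\gamma\le\Lambda^{1/100}.
\end{equation}

The first part of the next lemma is the estimate used in \cite{Shang}, where it is credited to \cite{Ikeda}.

\begin{lem}\label{lem:path}
The degrees along a shortest path sum to at most $3N$. If $U\subsetneq\V$ and $v_0,\dots,v_{l+1}$ is a shortest path from $v_0\in U$ to $\V\setminus U$, then $\sum_{i<l}d_{v_i}\le3|U|$.
\end{lem}
\begin{proof}
A node has at most three neighbors on a shortest path. In the second case, all neighbors of $v_0,\dots,v_{l-1}$ lie in $U$.
\end{proof}

\begin{lem}\label{lem:schedule}
The following is likely. For every node $v$ and integer $m\ge1$, in every open subinterval of $[0,N^2]$ of length $mL$, node $v$ calls at least $\min\{m,d_v\}$ distinct neighbors in the main thread.
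\end{lem}
\begin{proof}
We may assume $m\le d=d_v$. Put $r=\min\{m,d-m+1\}\ge1$. In a given interval of length $mL/2$, the probability that $v$ calls fewer than $m$ neighbors is at most
\[
\binom d{m-1}\exp\Big(-\frac{mL(d-m+1)}{2d}\Big)\le\big(Ne^{-L/4}\big)^r .
\]
Take a union bound over $v$, $m$ and a grid of such intervals.
\end{proof}

On this event, $v$ calls all its neighbors in any period of length $d_vL$. By Lemma~\ref{lem:path}, a rumor then reaches every node within time $B$.

Until they are discarded, the particles of a field are independent random walks with jump rates $w_{uv}/(2K)$. This is a continuous-time version of the biased walk of \cite{Shang}. Let $p_t$ be its transition kernel, which is symmetric. Particles that are never discarded will be called \emph{free}.

\begin{lem}\label{lem:walk}
For all nodes $u,v$:
\begin{enumerate}
\item[(a)] $p_t(u,v)\le\max\{2/N,\,Ct^{-1/2}\}$ for $t>0$;
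\item[(b)] $p_t(u,v)\ge1/(2N)$ for $t\ge N^{5/2}$;
\item[(c)] the walk from $u$ makes at most $Ct\ln N$ jumps in expectation up to time $t\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
Give the edges conductances $w_{uv}$, and let $\mathcal D(\psi)=\sum_{\{u,v\}\in\mathcal E}w_{uv}(\psi(u)-\psi(v))^2$. An edge at $v$ has resistance at most $d_v$.

(a) We use a standard resistance argument. Let $\psi=p_t(u,\cdot)$ attain its maximum $F>2/N$ at $v_0$. The set $U=\{\psi>F/2\}$ has size $m<2/F<N$. Take the path of Lemma~\ref{lem:path}. Its part up to $v_l$ has resistance at most $3m$. If $d_{v_l}\le2m$, its last edge has resistance at most $2m$. Otherwise at least half of the edges at $v_l$ leave $U$, and together they have conductance at least $1/2$. So the effective resistance from $v_0$ to $\V\setminus U$ is at most $5m$. The Dirichlet principle gives
\[
\mathcal D(\psi)\ge\frac{(F/2)^2}{5m}\ge\frac{F^3}{40}.
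\]
On the other hand, $\lambda e^{-2\lambda t}\le e^{-\lambda t}/t$ for $\lambda\ge0$, so the spectral decomposition gives $\mathcal D(\psi)\le2Kp_t(u,u)/t\le2KF/t$. Thus $F^2\le80K/t$.

(b) All effective resistances are at most $3N$. Hence $\sum_v\psi(v)^2\le3N^2\mathcal D(\psi)$ for every $\psi$ of mean zero, and $|p_t(u,v)-1/N|\le\exp(-t/(6KN^2))$.

(c) From any node $u$, jumps to nodes of degree at least $d_u/2$ have total rate at most $3$. Every other jump at least halves the degree, so at most $\log_2N$ of those occur in a row.
\end{proof}

\subsection{Measuring Time with Random Walks}
\label{sub:time}

\begin{lem}\label{lem:density}
From any initial configuration of a field,
\[
\E\eta_t(v)\le C\max\{t^{-1/(K+2)},\,1/N\}\qquad(t\ge1).
\]
\end{lem}
\begin{proof}
Let $\rho(t)=\max_v\E\eta_t(v)$. It is nonincreasing, because $p_t$ is doubly stochastic. Fix $\ell>0$ and let $\kappa$ be the largest entry of $p_\ell$.

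Condition on $\eta_s$ and let its particles move freely for time $\ell$. The number $X$ of them that end at $v$ is a sum of independent indicators. Each has mean at most $\kappa$, and their total mean is $\mu=\sum_u\eta_s(u)p_\ell(u,v)\le K$. Distribute the indicators among $K+1$ groups, always adding to the group of smallest mean. Every group gets mean at least
\[
\theta(\mu)=\Big(\frac{\mu}{K+1}-\kappa\Big)_+\le1 .
\]
So each group contributes a particle with probability at least $\theta(\mu)/2$. Since $\eta_{s+\ell}(v)\le\min\{X,K\}\le X-\mathbf 1\{X>K\}$,
\[
\E[\eta_{s+\ell}(v)\mid\eta_s]\le\phi(\mu):=\mu-(\theta(\mu)/2)^{K+1}.
\]
The function $\phi$ is concave and increasing on $[0,K]$. By Jensen's inequality, $\rho(s+\ell)\le\phi(\rho(s))$. Thus $\theta_n=\theta(\rho(n\ell))$ satisfies $\theta_{n+1}\le\theta_n-c\theta_n^{K+1}$, which gives
\[
\rho(n\ell)\le C(\kappa+n^{-1/K}).
\]
Take $\ell=t^{2/(K+2)}$ and $n=\lfloor t/\ell\rfloor$, and bound $\kappa$ by Lemma~\ref{lem:walk}(a).
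\end{proof}

The next lemma says that a detector of exponent $\alpha$ clicks at rate roughly $t^{-\alpha}$, on every graph, in the range of times that we need.

\begin{lem}\label{lem:detector}
Consider a detector of exponent $\alpha\le3$, with $j=\alpha K$ fields.
\begin{enumerate}
\item[(a)] From any initial configuration, the probability that all its fields are nonempty at $v$ at time $t$ is at most $Ct^{\gamma-\alpha}$ for $1\le t\le N^{K+2}$, and at most $CN^{-j}$ for $t\ge N^{K+2}$. This probability is the mean rate of clicks at $v$.
\item[(b)] Let $N\le H_0\le N^2$. Let $S\subseteq\V$, and let $I\subseteq[0,H_0]$ be an interval with $|S||I|\ge H_0^{\alpha+\gamma}$. With probability at least $1-N^{-1/K}$, there is a click in $S$ during $I$.
\item[(c)] Given any past, the probability of no click at $v$ in the next $N^{j+3}$ units of time is at most $e^{-c\sqrt N}$.
\end{enumerate}
\end{lem}
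\begin{proof}
Part (a) follows from Lemma~\ref{lem:density}, since the fields are independent and $j/(K+2)\ge\alpha-\gamma$.

For (b) and (c) we use that a field is monotone in its initial configuration. To see this, attach a Poisson process of rate $w_{uv}/(2K)$ to each directed edge $(u,v)$ and each $i\in\{1,\dots,K\}$. At its points, move a particle from $u$ to $v$ if $\eta(u)\ge i$, and truncate $\eta(v)$ at $K$. These maps generate the field and preserve the pointwise order.

(b) Put $a=H_0^{-1/(K-1)}$ and $b=1-e^{-a}\ge a/2$. Note that $a^2\ge2/N$. For each field, take an independent system of free particles, started with independent Poisson($a$) numbers at the nodes. These systems are stationary. By monotonicity we may start each field from its free system truncated at $K$, and then realize it as a subset of that system.

Call a free particle \emph{spoiled} once it has shared a node with at least $K$ others, at time $0$ or on arriving there. Unspoiled particles belong to the field. Given the trajectory of one particle, the others form an independent copy of the Poisson system. So each of these occasions spoils it with probability at most $a^K$. By time reversal and Lemma~\ref{lem:walk}(c), the mean number of spoiled particles at a given node and time $t\le H_0$ is at most
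\begin{equation}\label{eq:spoiled}
a\cdot a^K\cdot CH_0\ln N=Ca^2\ln N.
\end{equation}

Let $X$ count the inspections in $S\times I$ that find all $j$ free systems nonempty. Let $Y$ count those among them that find a spoiled particle. There is a click if $X>Y$. Since $(j+7)/(K-1)\le\alpha+\gamma$,
\[
\mu:=\E X=|S||I|b^j\ge ca^{-7}.
\]
By (\ref{eq:spoiled}), $\E Y\le C\mu a\ln N$.

For the variance of $X$, consider two points $(u,s)$ and $(v,s')$, and put $p=p_{|s-s'|}(u,v)$. In one free system, the numbers of particles that visit both points, only the first, and only the second are independent Poisson variables. The first of these has mean $ap$. So both points are occupied with probability at most $\min\{b,\,ap+b^2\}$. If $p\le a^2$, this is at most $(1+4a)b^2$.

Now fix $(u,s)$. By Lemma~\ref{lem:walk}(a), $p>a^2$ forces $|s-s'|\le Ca^{-4}$. For each $s'$ it holds for at most $a^{-2}$ nodes $v$. The inspections form an independent Poisson process, so
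\[
\E X^2\le\mu+(1+4a)^j\mu^2+Ca^{-6}\mu\le(1+Ca)\mu^2 .
\]
The inequalities of Chebyshev and Markov give
\[
\Pr(X\le\mu/2)+\Pr(Y\ge\mu/2)\le Ca\ln N\le N^{-1/K}.
\]

(c) A field never becomes empty, so from any time on it dominates a single walk. Consider a period of length $N^{5/2}+1$. With probability at least $1/2$, node $v$ is inspected in its last unit of time. By Lemma~\ref{lem:walk}(b), the first such inspection is a click with probability at least $(2N)^{-j}$. Apply the Markov property to consecutive periods.
\end{proof}

\begin{lem}\label{lem:timer}
The following is likely. For every node $v$ and timer $i$, the signals at $v$ during $[T,H]$ are at least $\Lambda^i$ apart, and every subinterval of $[T,H]$ of length $\Lambda^{i+1}$ contains one.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:detector}(a) and (\ref{eq:param}), a detector of timer $i$ clicks at $v$ in a given subinterval of $[T,3H]$ of length $2\Lambda^i$ with probability at most $C\Lambda^{-1/10}\le N^{-1/K}$. Also $\alpha_i<1$, so
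\[
H^{\alpha_i+\gamma}\le\Lambda^{i+1/8+1/2+1/100}\le\Lambda^{i+1}/2.
\]
By Lemma~\ref{lem:detector}(b), the detector is silent at $v$ in a given subinterval of $[T,H]$ of length $\Lambda^{i+1}/2$ with probability at most $N^{-1/K}$.

If two signals are too close, then $4K+1$ detectors click in one interval of the first kind. If an interval of length $\Lambda^{i+1}$ has no signal, then $4K+1$ detectors are silent in one interval of the second kind. The intervals can be taken from fixed grids, so there are $O(N^3)$ choices of node, timer and interval. By independence, each choice has probability $O(N^{-4})$.
\end{proof}

On this event, within $[T,H]$, a newly started timeout of level $i$ lasts at least $\Lambda^i$, and a pending one expires within $2\Lambda^{i+1}$.

\begin{lem}\label{lem:trigger}
It is likely that:
\begin{enumerate}
\item[(a)] there are at most $\Lambda^{1/4}$ triggers in $[T,2T]$;
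\item[(b)] there is a trigger in $(2T,3T]$;
\item[(c)] there is no trigger after time $H/2$;
\item[(d)] the release detector does not click in $[T,N^5]$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:detector}(a) and (\ref{eq:param}), the mean number of triggers in (a) is at most $C\Lambda^{1/8+1/100}$. The mean number of clicks in (d) is at most $CNT^{\gamma-2}$. Markov's inequality gives both parts.

For (c), the mean number of triggers in $[H/2,N^{K+2}]$ is at most
\[
CNH^{1-\alpha_*+\gamma}\le C\Lambda^{1/8-(\alpha_*-1)/2+1/100}\le C\Lambda^{-1/4}.
\]
The mean number in $[N^{K+2},N^{3K/2+3}]$ is at most $CN^{3K/2+4-\alpha_*K}\le1/N$. By Lemma~\ref{lem:detector}(c), it is likely that no node is live after that.

For (b), let $A_v$ be the total time in $[0,3T]$ during which all fields of the retire detector are nonempty at $v$. Put $A=N^{-1}\sum_vA_v$. Since $t^{\gamma-3/2}$ is integrable on $[1,\infty)$, Lemma~\ref{lem:detector}(a) gives $\E A\le C$ from every initial configuration. Write $A^n$ as an ordered $n$-fold integral and apply the Markov property $n$ times. This gives $\E A^n\le n!\,C^n$ (Khas'minskii's lemma). Hence $A$ has an exponential tail, and it is likely that $A\le\frac1{20}\ln\Lambda$.

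Let $S$ be the set of nodes that are live at time $3T$. Given the fields, the nodes belong to $S$ independently, with probabilities $e^{-A_v}$. By convexity these sum to at least $Ne^{-A}$. So by Chebyshev's inequality it is likely that $|S|\ge N\Lambda^{-1/10}$. In that case (\ref{eq:param}) gives $|S|T\ge(3T)^{\alpha_*+\gamma}$. The set $S$ is independent of the start detector, so Lemma~\ref{lem:detector}(b) applies with $H_0=3T$.
\end{proof}

\subsection{Resetting the Network}
\label{sub:reset}

Before time $T$ we have no control of the timers, so the wave may be in any configuration. The danger is that it sustains itself by circulating. In this subsection and the next, we fix the calls and the evolution of all detectors, and assume the events of Lemmas~\ref{lem:schedule}, \ref{lem:timer} and~\ref{lem:trigger}.

\begin{lem}\label{lem:extinction}
If an interval $I_0\subseteq[T,H]$ of length $3N\Lambda^2$ contains no trigger, then no node is firing at its end.
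\end{lem}
\begin{proof}
Without triggers, firing cannot resume once it has ceased everywhere. So suppose that some node is firing at every instant of $I_0$.

A node that stops firing rests for at least $N\Lambda^3$. Hence each node fires during at most one subinterval of $I_0$, of length at most $2N\Lambda^2$. No node fires in both the first and the last ninth of $I_0$. In one of these two intervals, call it $I_1$, at most $N/2$ nodes fire.

Let $I\subseteq I_0$ be an interval, and suppose that the set $U$ of nodes that fire during $I$ is not $\V$. We claim that each $v_0\in U$ fires for at most $8|U|L$ within $I$. Take the path $v_0,\dots,v_{l+1}$ of Lemma~\ref{lem:path}. Whenever $v_0$ is firing, either $v_l$ is firing, or exactly one of $v_i,v_{i+1}$ is firing for some $i<l$.

For a given $i$, the times of the second kind form at most two intervals, inside which neither node starts or stops firing. A call between the two nodes would make one of them start or stop. So each of these intervals has length at most $d_{v_i}L$, and their total over $i<l$ is at most $6|U|L$.

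Inside its firing interval, $v_l$ calls no node outside $U$, since such a call would stop $v_l$ or make its partner fire. In time $(|U|+1)L$, however, $v_l$ calls either $|U|+1$ distinct neighbors or all its neighbors, and one of them is outside $U$. So $v_l$ fires for at most $2|U|L$. This proves the claim.

Now suppose that at most $2^{-r}N$ nodes fire during $I_r$. Remove from the middle of $I_r$ a piece of length $9\cdot2^{-r}NL$. By the claim, no node fires in both remaining pieces. In one of them, call it $I_{r+1}$, at most $2^{-r-1}N$ nodes fire. The lengths satisfy
\[
2^r|I_{r+1}|=|I_1|-\tfrac92rNL .
\]
Since $|I_1|=N\Lambda^2/3$, they remain positive up to $r=\lceil\log_2N\rceil$. We reach an interval in which no node fires, which is a contradiction.
\end{proof}

\begin{lem}\label{lem:rounds}
There is a time $t_0\in[T,2H/3]$ with the following properties. All nodes are firing just before $t_0$, all restart the program during $[t_0,t_0+B]$, and none fires again. Let $t_r$ be the first time at which a node enters round $r$ of this run. If $r\le\Lambda$ and round $r$ is not the last, then
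\[
N\Lambda^{10}\le t_{r+1}-t_r\le2N\Lambda^{11},\qquad t_{r+1}+B\le H,
\]
and all nodes are in round $r$ throughout $[t_r+B,t_{r+1})$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:trigger}(a), $[T,2T]$ contains an interval of length $3N\Lambda^6$ without triggers. In it, firing ceases within $3N\Lambda^2$, resting within a further $2N\Lambda^4$, and all nodes are armed within a further $2N\Lambda^6$.

Call a trigger \emph{clean} if it occurs at an armed node while no node is firing or resting. The first trigger after that interval exists by Lemma~\ref{lem:trigger}(b), and it is clean.

Consider a clean trigger at a time $s\in[T,H/2]$. No node rests before $s+N\Lambda$, so all nodes are firing at time $s+B$. The first node starts to rest at a time $s'\le s+2N\Lambda^2$. Resting then spreads as a rumor, and all nodes are resting at time $s'+B$. They have all stopped resting by $s'+B+2N\Lambda^4$, whereas none is armed before $s'+N\Lambda^5$. Hence the first trigger after $s'$ that occurs at an armed node, if there is one, is again clean.

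By Lemma~\ref{lem:trigger}(c) there is a last clean trigger. Let $t_0$ be its time $s'$. The statements about rounds follow by induction on $r$. The entry into round $r$ spreads to all nodes within time $B$. No timeout of that round expires before $t_r+N\Lambda^{10}$, and one expires by $t_r+2N\Lambda^{11}$. In particular, only two consecutive round numbers are present at any time, so their residues modulo $3$ suffice.
\end{proof}

Each of these rounds leaves enough time to compute ORs and for every node to read all its neighbors. The replicas of the control therefore agree.

\subsection{Routing and Counting}
\label{sub:route}

We analyze the run that starts at $t_0$. The program's coins are independent of everything fixed above, and the probabilities in this subsection refer to them. Put $W=N\Lambda$ and $\Gamma=2\Lambda^8$.

\begin{lem}\label{lem:scales}
It is likely that Steps 1 and 2 take $O(\log N)$ rounds, that there is exactly one root, and that:
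\begin{enumerate}
\item[(a)] $m_u/m_v\in\{1/2,1,2\}$ for all neighbors $u,v$;
\item[(b)] the scales along any shortest path sum to at most $W$;
\item[(c)] $d_vL\le\Lambda m_v$ for all $v$;
\item[(d)] during $[T,H]$, every sweep of $v$ has length between $d_vL$ and $\Gamma m_v$.
\end{enumerate}
\end{lem}
\begin{proof}
It is likely that the flags of Step 1 last between $8\ln N$ and $32\ln N$ rounds. Some candidate always remains. Two given nodes both remain for $n$ rounds only if their coins agree $n$ times, which has probability $2^{-n}$. A union bound over pairs shows that a unique root is likely.

For Step 2, define
\[
k^{(i)}(v)=\max_u\big(\min\{g_u,i\}-\dist(u,v)\big).
\]
These functions change by at most $1$ along an edge, and $k^{(i-1)}\le k^{(i)}\le k^{(i-1)}+1$. We claim that $k_v=k^{(i)}(v)$ after the $i$th round. Suppose this holds for $i-1$. Nodes of $\mathcal A_i$ rise from $i-1$ to $i$. A node that rises in a call ends one below its partner. So the values stay between $k^{(i-1)}$ and $k^{(i)}$. Neighbors thus differ by at most $2$, and the first difference in (\ref{eq:diff}) is read correctly. Within time $B$ after all nodes have entered the round, calls occur in order along a shortest path from any $u\in\mathcal A_i$ to any $v$. They give $k_v\ge i-\dist(u,v)$, which proves the claim. At the end,
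\begin{equation}\label{eq:k}
k_v=\max_u\big(g_u-\dist(u,v)\big),
\end{equation}
and (a) follows.

The $g_u$ are independent, with $\Pr(g_u\ge i)=2^{-i}$. We have $\Pr(\max_u2^{g_u}>W)\le1/\Lambda$ and $\E\min\{2^{g_u},W\}\le C\ln N$. So it is likely that $\sum_u2^{g_u}\le W/6$, and then Step 2 takes $O(\log N)$ rounds. A shortest path has at most $2r+1$ nodes within distance $r$ of $u$. By (\ref{eq:k}), its scales sum to at most
\[
\sum_u2^{g_u}\sum_{r\ge0}(2r+1)2^{-r}=6\sum_u2^{g_u}\le W.
\]
This is (b).

Let $\hat g_v$ be the maximum of $g$ over $v$ and its neighbors. The probability that $2^{\hat g_v}<d_v/L$ is at most $e^{-L/2}$. Together with (\ref{eq:k}), this makes it likely that
\begin{equation}\label{eq:ghat}
d_v/L\le2^{\hat g_v}\le2m_v\quad\text{for all }v,
\end{equation}
which gives (c).

The length $n$ of an epoch satisfies $\Pr(n>r)\le N2^{-hr}$ and $\Pr(n\le r)\le\exp(-N2^{-hr})$. Imagine the epochs continued indefinitely. It is then likely that each of the first $2h$ has
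\[
\Lambda^{1-1/h}\le2^n\le2\Lambda^{1+1/h}.
\]
If the $i$th round lies in epoch $e\le2h$, it follows that $\Lambda^{e-3}\le2^i\le\Lambda^{e+3}$. This also holds for $i=0$, $e=1$. Since $2^{g_u}\le\Lambda^{h+1}$, no round $g_u$ lies beyond epoch $h+4$. Therefore
\[
\Lambda^{e_v-3}\le2^{\hat g_v}\le\Lambda^{e_v+3}.
\]
By (\ref{eq:ghat}), $\Lambda^{e_v+4}\ge\Lambda d_v/L\ge d_vL$ and $\Lambda^{e_v+5}\le\Gamma m_v$. Now (d) follows from Lemma~\ref{lem:timer}.
\end{proof}

We assume the conclusions of Lemma~\ref{lem:scales} for the rest of this subsection. A node of large degree has long sweeps, but it rises in large steps. The next lemma shows that it therefore does not delay the others.

\begin{lem}\label{lem:heights}
At the end of Step 3, all heights lie in $[0,W]$, and neighbors can compare their heights correctly. Every node other than the root has a lower neighbor. Every lower neighbor of $v$ is lower by at least $m_v/2$.
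\end{lem}
\begin{proof}
We first check that, at all times,
\begin{equation}\label{eq:invariant}
z_v-z_u\le m_v\quad\text{for all neighbors }u,v.
\end{equation}
As long as this holds, the second quantity in (\ref{eq:diff}) is an integer in $\{-2,\dots,2\}$, so comparisons are correct. Before $v$ rises from height $z$, it has called every neighbor and found it at height at least $z$. Heights never decrease, so (\ref{eq:invariant}) is preserved. Summing it along a shortest path to the root gives $z_v\le W$.

If $u=v$ or $u$ is a neighbor of $v$, then all heights ever taken by $u$ and $v$ are multiples of $\min\{m_u,m_v\}$. Two such heights, if different, thus differ by at least $m_v/2$. This gives the last assertion.

Measure time from the moment when all nodes are in the round. We prove by induction on $z$ that if $v$ rises from height $z$ in this round, it does so by time
\[
s(z)=4\Gamma z+2\Gamma W.
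\]
All times used below are at most $8\Gamma W=16N\Lambda^9$, so they lie in the round. Note that any period of length $2\Gamma m_v$ contains a complete sweep of $v$.

For $z=0$, the first complete sweep makes $v$ rise, and $m_v\le W$. Let $z>0$. Since $v$ rises from $z$, it and all its neighbors reach height at least $z$. Each of them first does so by rising from a height of at most $z-m_v/2$. By induction, all this has happened by time $s(z)-2\Gamma m_v$. The next complete sweep makes $v$ rise from $z$, unless it has done so already. This completes the induction.

Hence no height changes after time $6\Gamma W$. A node other than the root that had no lower neighbor at that time would rise again, so there is no such node.
\end{proof}

\begin{lem}\label{lem:digits}
Step 4 takes $O(\log N)$ rounds and leaves the value of $f$ at every node.
\end{lem}
\begin{proof}
Both rules of Step 4 preserve $\sum_vy_v$. Regard a value $1$ as a token. Within a round no token is created, and a token can only move to a lower node or disappear. A token at a node $v$ other than the root does one of these within time $d_vL\le\Lambda m_v$, and a move lowers it by at least $m_v/2$. So within time $2\Lambda W$ after all nodes have entered the round, only the root can hold a token.

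The root then announces the parity of the sum, and halving the values replaces the sum by its half, rounded down. Thus the control receives the binary digits of all the counts $n_\sigma$, least significant first.

Finite memory suffices to evaluate (\ref{eq:tests}) from these digits. For a congruence, keep the partial sum and the current power of $2$ modulo $\nu$. For an inequality, start with the carry $\chi=-\beta$. On reading digits $(b_\sigma)$, replace $\chi$ by $\lfloor(\chi+\sum_\sigma\beta_\sigma b_\sigma)/2\rfloor$. The carry stays bounded. After all $r$ digits it equals $\lfloor(\sum_\sigma\beta_\sigma n_\sigma-\beta)/2^r\rfloor$, which is nonnegative exactly when the inequality holds.
\end{proof}

\subsection{The Upper Bound on the Convergence Time}
\label{sub:upper}

We now drop all conditioning. Let $\tau_1$ be the convergence time of one copy.

\begin{lem}\label{lem:backup}
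For all $N\ge2$, the backup answers become permanently correct in expected time $O(N^3)$.
\end{lem}
\begin{proof}
Two given tokens meet in expected time $O(N^2)$ from any positions \cite[Lemmas 2 and 4]{Shang}. So it suffices to wait $O(N)$ times for a specified pair to meet.

After $N-1$ meetings of leaders, one leader remains. For a congruence, it now holds the total modulo $\nu$. For an inequality, every later change of values decreases the sum of the absolute values of the other tokens, so there are at most $RN$ changes. When no change is possible, either all other values are $0$, or the leader holds $R$ and the others are nonnegative, or it holds $-R$ and the others are nonpositive. In each case the leader's test is correct. Finally the leader meets each of the other $N-1$ tokens.
\end{proof}

\begin{lem}\label{lem:copy}
We have $\Pr(\tau_1>H)\le N^{-c}$ and $\E\tau_1\le N^C$.
\end{lem}
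\begin{proof}
By Lemmas~\ref{lem:rounds}--\ref{lem:digits}, it is likely that all nodes restart for the last time during $[T,H]$, and reach the last round with the correct answer by time $H$. That round has no timeout, so these answers never change. By Lemma~\ref{lem:trigger}(d), all nodes stay in fast mode until time $N^5$. By Lemma~\ref{lem:backup}, it is likely that the backup is permanently correct by then. This proves the first bound.

For the second bound we follow three stages. First, by Lemma~\ref{lem:detector}(c), all nodes cease to be live within expected time $N^C$. After that there are no triggers.

Second, firing ceases forever within a further expected time $N^C$. Let $j$ and $j'=j+4800$ be the numbers of fields in a detector of timers $h+1$ and $h+3$. Given any past, wait for time $N^{K+2}$ and consider the next interval $I$ of length $N^{j+5}$. Divide it into $N^2$ equal parts. With probability at least $1/2$, both of the following hold:
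\begin{itemize}
\item no detector of timer $h+3$ clicks during $I$, by Lemma~\ref{lem:detector}(a);
\item every detector of timer $h+1$ clicks at every node in every part, by Lemma~\ref{lem:detector}(c).
\end{itemize}
Then no node stops resting during $I$. So each node fires at most once in $I$, for at most $3N^{j+3}$. As $3N^{j+4}<|I|$, there is an instant at which no node is firing, and none fires again. Repeating this trial proves the assertion.

Third, no node can now enter fast mode. By Lemma~\ref{lem:detector}(c), all nodes leave it within a further expected time $N^C$. From then on only the backup is used, and Lemma~\ref{lem:backup} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$ and $C$ be the constants of Lemma~\ref{lem:copy}, and fix an integer $M\ge C/c$. Run $2M+1$ copies on separate threads, so that they are independent. Once $M+1$ of them have converged, the most frequent output at every node is correct forever. Hence
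\[
\Pr(\tau>t)\le2^{2M+1}\Pr(\tau_1>t)^{M+1},
\]
and
\[
\E\tau\le H+2^{2M+1}N^{-cM}\,\E\tau_1=O(N^{1+\varepsilon}).
\]
Returning to the original unit of time multiplies this by the number of threads, which is a constant.

It remains to check that $\E\tau<\infty$ for each of the finitely many graphs and inputs with small $N$. Fields are never empty. So, with positive probability, any given detector can be made to click at any given node while no thread outside that detector acts. From every reachable configuration we can thus, in each copy, retire all nodes, let all firing timeouts expire, and release all nodes. This leads to a closed set of configurations in which only the backup is used. The Markov chain is finite, so it enters this set in finite expected time. Lemma~\ref{lem:backup} completes the proof.
\end{proof}

\begin{cor}\label{cor:qc}
Fix $Q$ and $\varepsilon>0$. Quantized consensus with inputs in $\{0,\dots,Q\}$ is solved by a finite-state protocol that converges in $O(N^{2+\varepsilon})$ expected clock ticks on every connected static graph. The same holds for exact majority.
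\end{cor}
\begin{proof}
Both functions are semilinear. Apply Theorem~\ref{thm:main} and (\ref{eq:ticks}).
\end{proof}

Two standard examples show that the exponent $2$ cannot be lowered, and why sum conservation has to be given up. In both, memory may be unlimited and any output in $\{q,q+1\}$ counts as correct.

\begin{prop}
Let $Q\ge3$.
\begin{enumerate}
\item[(a)] On the path, every protocol has an input that needs $\Omega(N^2)$ expected ticks.
\item[(b)] Suppose that the outputs lie in $\{0,\dots,Q\}$, initially equal the inputs, and have their sum preserved by every call. Then for even $N$, some graph and input need $\Omega(N^3)$ expected ticks.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Compare the zero input with the input that is $0$ on the first $\lfloor N/4\rfloor$ nodes and $3$ elsewhere. Their sets of correct outputs are disjoint. Run both with the same randomness. The first node is in the same state in both runs until $\lfloor N/4\rfloor$ edges, each of rate at most $2$, have been activated in order. With probability $1-o(1)$ this takes longer than $N/10$. So for one of the inputs, $\Pr(\tau\ge N/10)\ge1/2-o(1)$.

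(b) Join two cliques of size $N/2$ by one edge, and give them inputs $0$ and $2$. Correct outputs with sum $N$ must all equal $1$. The joining edge has rate $4/N$ and must be activated at least $N/(2Q)$ times. So $\E\tau\ge N^2/(8Q)$.

In both cases (\ref{eq:ticks}) converts time into ticks.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For inputs in a fixed range, the meeting time of random walks does not limit how fast finite-state gossip can converge. On every connected static graph, anonymous randomized automata can compute the rounded average, and any semilinear function, with an expected convergence time of $O(N^{2+\varepsilon})$ clock ticks. The previous general bound for quantized consensus was $O(N^3\log N)$, and $\Omega(N^2)$ ticks are necessary in the worst case.

The number of states and the constant in the bound grow very quickly as $\varepsilon$ decreases, so the protocol determines the exponent but is not meant for practical use. We do not know whether a single finite-state protocol can achieve $N^2$ ticks up to logarithmic factors. It also remains open whether the construction can be made faster on graphs of small diameter, or extended to time-varying graphs.

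\end{document}
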